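# One known return requirement makes robust optimization of directed planar networks NP-hard, even at constant width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minoux showed that robust capacity expansion is polynomial on directed planar networks with one source, all sinks on one face, and equal demand deviations under a cardinality budget. We prove that adding a single known requirement, from one sink back to the source, makes exact robust feasibility strongly coNP-complete. This holds even on subgraphs of a triangulated grid whose width is a (large) absolute constant. On such networks, any Boolean circuit can prescribe which extreme scenarios are routable. Consequently, enumerating the scenarios is essentially optimal under the Strong Exponential Time Hypothesis. Under the Exponential Time Hypothesis, networks with $N$ nodes admit no $2^{o(N/\log N)}$ algorithm. Exactness is essential at constant width: for polynomially bounded integer data, feasibility can be tested up to a factor $1+\varepsilon$ on the capacities in time polynomial in $N$ and $1/\varepsilon$. For unrestricted width this is impossible unless P = NP.

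*Keywords:* Robust optimization; Network design; Budgeted uncertainty; Planar graphs; Bounded pathwidth; Two-commodity flows

## 1. Introduction

Expanding link capacities at minimum linear cost, so that known requirements can be routed fractionally, is a linear program. In the robust version the requirements range over a polytope. The capacities are chosen first, and the routing may depend on the scenario.

Minoux [15] proved this version strongly NP-hard for a single source and a knapsack-constrained uncertainty set. He also found a polynomial case [15, Proposition 4]. There the network has one source and stays planar when a super-sink is joined to all sinks, the deviations are equal, and the budget is an integer. He asked for further polynomial cases. A natural candidate keeps all these assumptions and adds some traffic that is known in advance.

We show that one such requirement, from a sink back to the source, already destroys tractability. It adds no terminal and no uncertain parameter. Bounding the degree and the pathwidth as well does not help. Our main result (Proposition 3) says that one can prescribe the routable extreme scenarios by an arbitrary Boolean circuit, using a planar network of constant width with polynomially bounded integer data. The width is an absolute constant, which we have not tried to make small.

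Besides [15], Chekuri, Oriolo, Scutellà and Shepherd [4] prove hardness for a single source, and Atamtürk and Zhang [2] prove hardness of separation under budgeted uncertainty. These results do not address planarity or width.

Al-Najjar, Ben-Ameur and Leguay [1] obtain strong inapproximability results, and their main construction is series-parallel. However, it uses an unbounded number of sources, places terminals on many faces, and encodes a formula in the uncertainty polytope. In our instances only two nodes emit flow, all terminals lie on the outer face, and the uncertainty is a plain cardinality budget. We know of no earlier hardness result for this uncertainty set with a fixed number of sources, either on planar graphs or at bounded treewidth.

Itai [12] reduced linear programming to two-commodity flow in general digraphs, and Ding, Kyng and Zhang [5] made the reduction nearly linear. We borrow their use of saturated arcs to couple two commodities, and the two-route gadgets of Even, Itai and Shamir [7]. The main obstacle here is that only a constant number of flow values cross any row of the network. To overcome it, we store a stack of bits in one real number, following Siegelmann and Sontag [16]. Reading such a stack is a nonlinear operation. We enforce all the readings exactly by a banded linear system with bounded coefficients.

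Section 2 treats feasibility testing and contains the main construction. Section 3 turns to capacity expansion. Section 4 shows what remains polynomial, and why that requires bounded width.

## 2. Feasibility testing with a return requirement

A *strip of width $W$* is a directed graph on the nodes $(i,r)$, where $0\le i\le W$ is the column and $0\le r\le H$ is the row. Each arc has one of five displacements: east $(1,0)$, west $(-1,0)$, north $(0,1)$, south $(0,-1)$ or diagonal $(1,1)$. We write $N$ for the number of nodes and $U$ for the arc set. A strip is planar and has bounded degree. Its bandwidth, and hence its pathwidth, is at most $W+2$.

The problem R-FCNP-RET (robust feasibility of a capacitated network with a return requirement) is as follows.

**Given:**

- a strip with integer capacities $c\ge0$;
- the source $s=(0,H)$ and distinct sinks $t_1,\dots,t_K$ in column $W$, with $t_1=(W,0)$;
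- a known integer requirement $R\ge0$ from $t_1$ to $s$;
- nominal requirements $\bar d\in\mathbb Z_+^K$ and an integer $0<\bar\theta<K$, which define

$$\mathcal D=\Big\{\bar d+\theta:\ \theta\in[0,1]^K,\ \sum_j\theta_j\le\bar\theta\Big\}.\tag{1}$$

Call $d$ *routable* if there are flows $f,g\ge0$ with $f+g\le c$, where $f$ delivers $d_j$ from $s$ to each $t_j$, and $g$ delivers $R$ from $t_1$ to $s$.

**Question:** Is every $d\in\mathcal D$ routable?

For $R=0$ these instances lie in the polynomial class of [15], whatever the width.

An *extreme scenario* is a vector $\theta\in\{0,1\}^K$ with exactly $\bar\theta$ ones. The routable vectors form a convex set that is closed downwards in $\mathbb R^K_+$. So the answer is yes exactly when $\bar d+\theta$ is routable for every extreme scenario. In particular, the problem is in coNP.

We pass from circuits to networks through an intermediate object. A *$w$-banded system* has ordered real variables $v_1,\dots,v_n$, integer bounds $l_k\le v_k\le u_k$ with $l_k\le u_k$, and homogeneous linear equations with integer coefficients, such that:

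- the variables of each equation lie among $w$ consecutive ones;
- for each variable, the absolute values of its coefficients sum to at most $w$.

Its *magnitude* $M\ge1$ is an integer bounding all $|l_k|$ and $|u_k|$. Some $K\geq 1$ of the variables, taken in order, are its *inputs*. The system *accepts* $x\in\mathbb R^K$ if it has a solution in which the inputs take the values $x$. Constant terms and inequalities can be expressed by giving each constraint its own variable with bounds $[1,1]$ and its own slack variable.

Circuits are taken to consist of two-input NOR gates, which loses no generality.

**Proposition 1.** *There is an absolute constant $w$ with the following property. Given a circuit $C$ with $K$ inputs and $S$ gates, one can construct in polynomial time a $w$-banded system that accepts $\theta\in\{0,1\}^K$ if and only if $C(\theta)=0$. It has magnitude $O(1)$ and $O((K+S)^2)$ variables. If $C$ is a CNF formula with $m$ literal occurrences, $O(K+m\log m)$ variables suffice.*

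**Proof.** *Step 1: a stack program.* We evaluate $C$ using three stacks of bits and a fixed number of bit registers. The sequence of instructions does not depend on $\theta$. An instruction does one of the following:

- it pushes a register onto a stack, or pops a stack into a register;
- it sets a register to $0$, to another register, to the NOR of two registers, or to the next input.

Each input is read once.

For a circuit, keep all inputs and all gate values computed so far on stack 1. To fetch an operand, move the items above it to stack 2, copy it, and move the items back. This takes $O((K+S)^2)$ instructions in total.

For a formula, push one copy of $\theta_j$ onto stack 1 for each of its occurrences. Then put the copies in clause order by radix sort on their target positions, which are known in advance. One pass distributes stack 1 over stacks 2 and 3 according to a binary digit, and then moves both stacks back. This is a stable partition, so $\lceil\log_2m\rceil$ passes suffice. One further pass evaluates the formula.

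*Step 2: real registers.* Represent a stack holding $\beta_1,\beta_2,\dots$, from the top down, by $X=\sum_k\beta_k4^{-k}\in[0,1/3)$. Pushing $\beta$ is the assignment $X\leftarrow(X+\beta)/4$. Popping into $\beta$ is the sequence

$$e\leftarrow\max\{0,1-4X\},\qquad \beta\leftarrow\max\{0,1-2e\},\qquad X\leftarrow4X-\beta .$$

Indeed, $e=0$ if the top bit is 1, and $e>2/3$ otherwise. The NOR of $\beta$ and $\beta'$ is $\max\{0,1-\beta-\beta'\}$. All values lie in $[0,1]$, so the linear assignments can also be written with $\max\{0,\cdot\}$.

List the contents of all real registers at the start (all zero) and after every assignment, each time with the output register last. This gives numbers $z_1,\dots,z_L\in[0,1]$ with $z_L=C(\theta)$ and

$$z_t=\max\Big\{0,\ b_t+\sum_k a_{tk}z_k\Big\}.\tag{2}$$

Here $L$ is linear in the number of instructions, and $a_{tk}=0$ unless $t-h\le k<t$, for an absolute constant $h$. For each $j$ there is one index $t$ with $b_t=\theta_j$, and these indices increase with $j$. All other $b_t$, and all $a_{tk}$, are fixed multiples of $1/4$ in $[-4,4]$.

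*Step 3: linear constraints.* Recurrence (2) is a complementarity condition. In the spirit of [13], we replace it by the optimality conditions of a linear program, scaled so that all coefficients stay bounded. Put $\tau=1/32$. Take variables

$$z_t\in[0,1],\quad z'_t\in[0,4h+4],\quad y_t,y'_t\in[0,2],\quad \sigma_t\in[-10,10],$$

and impose, for $1\le t\le L$,

$$z_t-z'_t=b_t+\sum_k a_{tk}z_k,\tag{3}$$

$$y_t+y'_t=1+\sum_k\tau^{k-t}a_{kt}y_k,\tag{4}$$

$$\sigma_t=z_t-b_ty_t+\tau\sigma_{t+1},\tag{5}$$

where $\sigma_{L+1}=0$. Impose also $\sigma_1=0$.

Substitute for $z'_t$ and $y'_t$ from (3) and (4). The two double sums cancel, and we obtain

$$\sum_t\tau^t\,(z_ty'_t+z'_ty_t)=\sum_t\tau^t\,(z_t-b_ty_t)=\tau\sigma_1.\tag{6}$$

Moreover, if $y_k\in[0,2]$ for all $k>t$, the right-hand side of (4) is within $8/31$ of 1.

Consider any solution. Every product on the left of (6) is nonnegative, so all of them vanish. Since $y_t+y'_t>0$, either $z_t=0$ or $z'_t=0$. Then (3) implies (2). By induction on $t$, the vector $z$ is the true computation.

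Conversely, take the true computation and define $z'$ by (3). For $t=L,\dots,1$, give the whole right-hand side of (4) to $y_t$ if $z_t>0$, and to $y'_t$ otherwise. Define $\sigma$ by (5). All products on the left of (6) vanish, so $\sigma_1=0$. The bounds hold; in particular $|\sigma_t|\le9/(1-\tau)<10$.

The only nonlinear terms are the products $\theta_jy_t$ in (5). As in [14], replace each by a variable $p_t$ with

$$0\le p_t\le2\theta_j,\qquad 0\le y_t-p_t\le2(1-\theta_j).$$

For binary $\theta_j$ this is equivalent to $p_t=\theta_jy_t$. Finally impose $z_L=0$, and take the variables $\theta_j\in[0,1]$ as inputs.

Order the variables by $t$. Each $t$ contributes $O(1)$ variables and constraints, and these constraints involve only indices within distance $h$ of $t$. Multiplying by $4\cdot32^h$ clears all denominators. The system is therefore $w$-banded for an absolute constant $w$. □

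The next step realizes a banded system in a strip whose width depends only on $w$.

**Proposition 2.** *Consider a $w$-banded system with $n$ variables, $K$ inputs and magnitude $M$. In time polynomial in $w,n,M$ one can construct a capacitated strip of width $W=O(w^6)$, sinks $t_1,\dots,t_K$, a return requirement $R$ and integers $d^0_j\ge M$ with the following property. For every $x\in[-M,M]^K$ with $\sum_jx_j=0$,*

$$d^0+x\ \text{is routable}\iff\text{the system accepts }x.$$

*The width depends only on $w$, and all data are integers bounded by a polynomial in $w,n,M$. For fixed $w$, the strip has $O(n)$ nodes and the data are $O(Mn^2)$.*

**Proof.** *Step 1: normal form.* For the $j$th input $v$, add a variable $o_j\in[-M,M]$, the equation $v-o_j=0$, and the *port equation* $o_j=x_j$.

Next consider an original variable $v$. Write each term $av$ as $|a|$ terms $\pm v$. This gives $p\le w+1$ terms in total. If $p=0$, delete $v$. Otherwise use a different copy $v^1,\dots,v^p$ in each term, add a copy $v^0$, and add the equations

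$$v^0-v^1=0,\quad\dots,\quad v^{p-1}-v^p=0,\quad v^p-v^0=0.$$

All copies keep the bounds of $v$. List them consecutively in place of $v$, followed by $o_j$ if $v$ is the $j$th input.

Call the resulting variables $z_1,\dots,z_{n'}$ and their bounds $l_k,u_k$. We have $n'\le(w+3)n$, and all nonzero coefficients are $\pm1$. Each variable occurs either in two equations with opposite signs, or in three equations with signs not all equal. Each equation lies within $\omega=w(w+3)$ consecutive variables.

Colour each non-port equation by a pair. The first entry is the index of its first variable modulo $\omega$. The second is its rank among the at most three equations with that first variable. There are $\nu=3\omega$ colours. If two equations have the same colour, all variables of one precede all variables of the other.

*Step 2: layout.* Put $W=18\nu^3$. Assign the port equations to column $W$, and the equations of colour $i\in\{1,\dots,\nu\}$ to the even column

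$$a_i=2(3\nu^3+i+2\nu i^2)<W.$$

For distinct $i,j,k$, the number $a_j+a_k-a_i$ lies strictly between $0$ and $W$ and is not of the form $a_l$. Indeed, $a_j+a_k=a_i+a_l$ forces $j+k=i+l$ and $j^2+k^2=i^2+l^2$, hence $\{j,k\}=\{i,l\}$.

The equations containing $z_k$ lie in distinct columns. Give each of these columns the sign of the corresponding coefficient, and complete them to four signed columns as follows.

- If they are $\alpha$ with sign $+$ and $\beta$ with sign $-$, add $\beta-1$ with sign $+$ and $\alpha-1$ with sign $-$.
- If they are $\alpha$ with one sign and $\beta,\beta'$ with the other, add $\beta+\beta'-\alpha$ with the sign of $\alpha$.

An added column is never $W$ or an $a_l$. The positive pair and the negative pair are disjoint and have equal sums. So the four columns can be written $i_1<i_2\le i_3<i_4$ with $i_1+i_4=i_2+i_3$, where $i_1,i_4$ have one sign and $i_2,i_3$ have the other.

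Also introduce *balancing variables* $z_{n'+i}$ for $1\le i\le W-2$, with bounds $\pm4WMn'$. The columns of $z_{n'+i}$ are $i-1,i,i,i+1$, with signs $+,-,-,+$.

Put $H=(n'+W-1)W$. For every variable $z_k$, draw a parallelogram $P_k$ with the signed corners

$$(i_1,r),\quad(i_2,r),\quad(i_3,r'),\quad(i_4,r'),\qquad\text{where } r=kW,\ \ r'=r+i_3-i_1.$$

Its horizontal sides consist of west arcs, and its other two sides of diagonal arcs. The parallelograms are node-disjoint and avoid rows $0$ and $H$.

Each $P_k$ consists of two directed routes from $(i_2,r)$ to $(i_3,r')$. If $i_1$ has sign $+$, call the route through $(i_1,r)$ *positive*; otherwise call the route through $(i_4,r')$ positive. Let $\chi_k$ be the signed circulation equal to $1$ on the positive route and $-1$ on the other. Inspection of the two diagonal sides gives the following fact.

> (∗) The restriction of $-z_k\chi_k$ to diagonal arcs has net inflow $z_k$ at each positive corner, $-z_k$ at each negative corner, and zero elsewhere.

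Now partition each column into intervals of nodes, called *segments*.

- A column $a_i$ that has equations gets one segment per equation, containing exactly the corners that come from that equation. The colouring makes this possible. The rows from $(n'+1)W$ upwards form one further *spare* segment.
- Column $W$ gets $K$ segments, the $j$th containing the corner of $o_j$. The sink $t_j$ is the lowest node of this segment, so $t_1=(W,0)$.
- Every other column is a single spare segment.

For a segment $Z$, let $I_Z(z)$ be the sum of the signed values $\pm z_k$ of the corners in $Z$. Consider the conditions

$$I_Z(z)=\begin{cases}x_j&\text{if }t_j\in Z,\\0&\text{if $Z$ contains no sink,}\end{cases}\qquad l_k\le z_k\le u_k\ \text{ for all }k.\tag{7}$$

We claim that (7) is solvable if and only if the system accepts $x$. The non-spare segments give exactly the equations of Step 1, which proves one direction.

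For the other, take a solution $z_1,\dots,z_{n'}$ of those equations. Let $q_i$ be the sum of the signed values of its corners in column $i$. Each parallelogram contributes zero to $\sum q_i$ and to $\sum iq_i$, so both sums vanish. Also $q_W=\sum x_j=0$. For $i<W$, the number $q_i$ is the contribution to the spare segment of column $i$. Put

$$\zeta_i=-\sum_{0\le p<i}(i-p)\,q_p\qquad(-1\le i\le W).$$

Then $\zeta_i=0$ for $i\le0$ and for $i\ge W-1$. Moreover $|\zeta_i|\le4WMn'$, and $\zeta_{i-1}-2\zeta_i+\zeta_{i+1}=-q_i$ for $0\le i<W$. So setting $z_{n'+i}=\zeta_i$ satisfies (7) on the spare segments. This proves the claim.

*Step 3: capacities and requirements.* The *skeleton* consists of the parallelograms, all south arcs inside segments, and all west arcs of rows $0$ and $H$. Put $\Lambda=4\sum_k\max\{|l_k|,|u_k|\}$, where the sum includes the balancing variables. We define two reference flows.

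- For each south or diagonal skeleton arc $e$, the flow $f^0$ sends $\Lambda$ units along the following path. Go south from $s$ to the row of the tail of $e$, east to that tail, through $e$, east to column $W$, and south to the sink of the segment reached.
- For each west or diagonal skeleton arc $e$, the flow $g^0$ sends $\Lambda$ units along the following path. Go west from $t_1$ to the column of the tail of $e$, north to that tail, through $e$, north to row $H$, and west to $s$.

The network consists of the skeleton and the east and north arcs used by these paths. Let $R$ be the value of $g^0$, and let $d^0_j$ be the amount that $f^0$ delivers to $t_j$. A diagonal arc ends in the segment of $t_j$, so $d^0_j\ge\Lambda\ge M$.

Call the east, north and diagonal arcs *forward*. The capacities are:

| Arc $e$ | Capacity $c_e$ |
|---|---|
| forward | $f^0_e+g^0_e$ |
| south | $f^0_e+\Lambda$ |
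| west, on the positive route of $P_k$ | $g^0_e+u_k$ |
| west, on the other route of $P_k$ | $g^0_e-l_k$ |
| west, in row $0$ or $H$ | $g^0_e$ |

All data are positive integers of order $O(N\Lambda)$, and $N$ and $\Lambda$ are polynomial in $w,n,M$. For fixed $w$ we have $N=O(n)$ and $\Lambda=O(Mn)$.

*Step 4: a solution of (7) gives a routing.* Put $g=g^0+\sum z_k\chi_k$. Obtain $f$ from $f^0$ by two changes. On diagonal arcs, subtract $\sum z_k\chi_k$. On each south arc, add the signed values of all corners of its segment that lie at or above its tail.

By (∗), the net inflow of $f$ changes only at the lowest node of each segment $Z$, and there it changes by $I_Z(z)$. So $f$ delivers $d^0+x$. Each arc flow changes by at most $\Lambda$, and only where its reference value is at least $\Lambda$. Hence $f,g\ge0$. The table and the bounds in (7) give $f+g\le c$.

*Step 5: a routing gives a solution of (7).* Let $(f,g)$ route $d^0+x$, and put $\Delta=\sum d^0_j=\sum(d^0_j+x_j)$. Summing horizontal displacements weighted by $f$, and vertical displacements weighted by $g$, gives

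$$f(\mathrm{east})+f(\mathrm{diagonal})-f(\mathrm{west})=W\Delta,$$

$$g(\mathrm{north})+g(\mathrm{diagonal})-g(\mathrm{south})=HR.$$

Therefore

$$(f+g)(\mathrm{forward})=W\Delta+HR+f(\mathrm{west})+f(\mathrm{north})+g(\mathrm{south})+g(\mathrm{east}).\tag{8}$$

Applied to $(f^0,g^0)$, this identity shows that $c(\mathrm{forward})=W\Delta+HR$. Since $f+g\le c$, the last four terms of (8) vanish and every forward arc is saturated. In particular, $(f,g)=(f^0,g^0)$ on east and north arcs.

Thus $g-g^0$ is a signed circulation supported on west and diagonal arcs. Ignoring orientation, these arcs form the cycles $P_k$ and two paths, all node-disjoint. Hence $g-g^0=\sum z_k\chi_k$ for some real numbers $z_k$. Each route of $P_k$ contains a west arc, so the capacities give $l_k\le z_k\le u_k$.

By saturation, $f-f^0=-\sum z_k\chi_k$ on diagonal arcs. Elsewhere $f-f^0$ is supported on south arcs, and these stay inside segments. Sum the net inflow of $f-f^0$ over each segment and apply (∗). This gives (7). □

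Combining the two constructions gives the main result.

**Proposition 3.** *There is an absolute constant $W_0$ with the following property. Given a circuit $C$ with $K$ inputs and $S$ gates, and an integer $0<\bar\theta<K$, one can construct in polynomial time an instance of R-FCNP-RET of width $W_0$, with $K$ sinks and budget $\bar\theta$, such that every extreme scenario $\theta$ satisfies*

$$\bar d+\theta\ \text{is routable}\iff C(\theta)=0.$$

*It has $N=O((K+S)^2)$ nodes, and all data are $O(N^3)$. For a CNF formula with $m$ literal occurrences, $N=O(K+m\log m)$.*

**Proof.** Take the system of Proposition 1. Next to $\theta_K$, insert variables $x_K\in[-K,K]$ and $\kappa\in[\bar\theta,\bar\theta]$, and add the equation $\theta_K-x_K-\kappa=0$. Declare $\theta_1,\dots,\theta_{K-1},x_K$ to be the inputs. The band parameter is still an absolute constant, and the magnitude satisfies $K\le M=O(K)$.

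Apply Proposition 2 and put $\bar d=d^0-\bar\theta e_K\ge0$, where $e_K$ is the last unit vector. For an extreme scenario $\theta$, the vector $x=\theta-\bar\theta e_K$ has sum zero, and $\bar d+\theta=d^0+x$. The system accepts $x$ exactly when $C(\theta)=0$. □

Below, ETH and SETH denote the Exponential Time Hypothesis and its strong form. By [11], ETH excludes $2^{o(m)}$ algorithms for 3-CNF formulas with $m$ literal occurrences. SETH excludes deciding CNF formulas on $K$ variables in time $2^{(1-\varepsilon)K}$ times a polynomial, for every $\varepsilon>0$.

**Corollary 1.** *For R-FCNP-RET on strips of width $W_0$, with data $O(N^3)$:*

1. *The problem is coNP-complete, hence strongly so.*
2. *Its complement is W[P]-complete with parameter $\bar\theta$.*
3. *Under SETH, it cannot be solved in time $\binom K{\bar\theta}^{1-\varepsilon}N^{O(1)}$ for any $\varepsilon>0$.*
4. *Under ETH, it cannot be solved in time $2^{o(N/\log N)}$.*

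**Proof.** The instance of Proposition 3 is infeasible exactly when $C$ has a satisfying assignment with $\bar\theta$ ones. That problem is NP-complete, and it is W[P]-complete with parameter $\bar\theta$ [8]. Infeasibility can be certified by guessing $O(\bar\theta\log K)$ bits and solving a linear program, which gives membership in W[P] [8]. This proves statements 1 and 2.

A formula on $K$ variables can be decided by testing the two constant assignments and solving the instances for $\bar\theta=1,\dots,K-1$. Statement 3 follows from $\binom K{\bar\theta}\le2^K$. For statement 4 we may assume $K\le m$. Then $N=O(m\log m)$, so $N/\log N=O(m)$. □

Solving one linear program per extreme scenario takes time $\binom K{\bar\theta}N^{O(1)}\le2^{O(N)}$. So the exponent in statement 3 is optimal, and the exponent in statement 4 is optimal up to the factor $\log N$.

The construction also has a deterministic consequence. Maximum flow at bounded treewidth has polylogarithmic-time parallel algorithms [10], whereas linear programming is P-complete [6]. The next result shows that two commodities at constant width are already P-complete.

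**Corollary 2.** *On strips of a suitable constant width, deciding whether two known requirements, from $s$ to $t_1$ and from $t_1$ to $s$, can be routed together is P-complete under logarithmic-space reductions. This holds with polynomially bounded integer data.*

**Proof.** Membership in P follows from linear programming. A circuit value instance can be written as a one-input NOR circuit evaluated at $0$. Apply Propositions 1 and 2 with $K=1$ and $x=0$. Each of the constantly many stages uses only index arithmetic and counting on polynomially bounded integers, so it runs in logarithmic space. □

## 3. Complexity of capacity expansion with a return requirement

Let $F$ be the set of real capacity vectors for which every $d\in\mathcal D$ is routable. Given rational costs $\gamma_e>0$, the problem R-CEP-RET is

$$\min\{\gamma\cdot y:\ c+y\in F,\ y\ge0\}.$$

**Proposition 4.** *On strips of width $W_0$ with unit costs, R-CEP-RET is strongly NP-hard, and it has no polynomial-time approximation with any finite ratio unless P = NP. The lower bounds in statements 3 and 4 of Corollary 1 apply to it. With general positive costs, it is NP-hard under Turing reductions even when $c=0$.*

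**Proof.** As in [15, Proposition 2], the optimum is zero exactly when $c\in F$. This gives all the claims for unit costs.

For the last claim, observe that $F$ is an intersection of projections of linear systems of polynomial size, one for each extreme scenario. Hence $F$ is described by inequalities of polynomial encoding length. In our instances $F$ is nonempty, and $F=F+\mathbb R^U_+\subseteq\mathbb R^U_+$.

An objective with a negative coefficient is therefore unbounded below on $F$. A nonnegative objective can be made positive by a perturbation of polynomial encoding length, small enough that every new optimum is also an old one. So an algorithm for $c=0$ would optimize any linear function over $F$. By the equivalence of optimization and separation for such polyhedra [9, Theorem 6.4.9], it would also decide membership in $F$. □

## 4. Polynomial special cases and their limits

Both the return requirement and the orientation are needed for these results. For $R=0$, Proposition 4 of [15] applies. It also applies to undirected strips, because there the return requirement can simply be added to $\bar d_1$.

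The stacks of Proposition 1 use exponentially small quantities, even though all data are small integers. We now show that a very small margin is unavoidable at constant width. The method is discretization followed by dynamic programming; compare [3].

**Proposition 5.** *Fix $W$. Given an instance of R-FCNP-RET of width $W$ and a rational $\varepsilon>0$, one can either find an unroutable extreme scenario or conclude that $(1+\varepsilon)c\in F$. The running time is polynomial in the input size, the total capacity $c(U)$ and $1/\varepsilon$.*

**Proof.** Delete the arcs of capacity zero. We may assume that every requirement that can be positive has a path, and that $\sum\bar d_j+\bar\theta+R\le c(U)$. Otherwise an unroutable extreme scenario is immediate.

For node potentials $p,q$ with $p(s)=q(t_1)=0$, put

$$\Phi(\theta,p,q)=\sum_j(\bar d_j+\theta_j)\,p(t_j)+R\,q(s)-\sum_{(u,v)\in U}c_{uv}\max\{0,\ p(v)-p(u),\ q(v)-q(u)\}.$$

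If $\bar d+\theta$ is routable, summing potential differences over the two flows gives $\Phi\le0$.

Let $T=\lceil2c(U)/\varepsilon\rceil$. Maximize $\Phi$ over extreme scenarios and over potentials with values in $\{0,1/T,\dots,1\}$. This can be done row by row. A state records the potentials on the current row and the budget used so far, so there are $(T+1)^{2W+2}(\bar\theta+1)$ states per row. A positive maximum yields an unroutable scenario.

It remains to show that the maximum is positive when $(1+\varepsilon)c\notin F$. By the metric criterion for multicommodity flows [15, inequality (2)], there are then an extreme scenario $\theta$ and arc lengths $\lambda\ge0$ with

$$\sum_j(\bar d_j+\theta_j)\operatorname{dist}_\lambda(s,t_j)+R\operatorname{dist}_\lambda(t_1,s)>(1+\varepsilon)\,c\cdot\lambda .$$

The required paths exist, so $\lambda\ne0$, and we may scale to $c\cdot\lambda=1$. Since $c\ge1$, all finite distances are at most 1.

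Let $p$ and $q$ be the distances from $s$ and from $t_1$, truncated at 1. Then $\Phi>\varepsilon$. Rounding both potentials down to multiples of $1/T$ lowers $\Phi$ by at most $2c(U)/T\le\varepsilon$, so $\Phi$ stays positive. □

The bound on the width cannot be dropped from this result.

**Proposition 6.** *There is a constant $b$ such that, on strips of unrestricted width with polynomially bounded integer data, it is NP-hard to distinguish $(1+N^{-b})c\notin F$ from $c\in F$.*

**Proof.** Deciding whether a CNF formula has a satisfying assignment with exactly $\bar\theta$ ones is NP-complete. For each clause $Q$, take a variable $y_Q\in[0,1]$ and impose $y_Q\le1-\ell(\theta)$ for every literal $\ell$ of $Q$. Here $\ell(\theta)$ is $\theta_j$ or $1-\theta_j$. Impose also $\sum_Qy_Q\ge1$.

This system accepts exactly those binary vectors that falsify the formula. It is $w$-banded for some $w$ polynomial in its size. Convert it to a network as in the proof of Proposition 3. If no extreme scenario satisfies the formula, then $c\in F$.

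Suppose instead that an extreme scenario $\theta$ satisfies the formula and can be routed within $(1+\eta)c$. Put $\rho=\eta\,c(U)$. We repeat Step 5 of Proposition 2, keeping track of errors.

By (8), the last four terms of that identity sum to at most $\rho$, and $|f+g-c|\le\rho$ on each forward arc. So $|g-g^0|\le2\rho$ outside the west and diagonal arcs, and $|f-f^0|\le2\rho$ outside the south and diagonal arcs.

Let $z_k$ be the value of $g-g^0$ on one arc of the positive route of $P_k$. Since degrees are bounded, flow conservation gives $g-g^0=z_k\chi_k+O(N\rho)$ on every arc of $P_k$. Hence the bounds in (7) hold up to $O(N\rho)$, and $f-f^0=-z_k\chi_k+O(N\rho)$ on the diagonal arcs of $P_k$. Summing over segments shows that the equations in (7) hold up to $O(N^2\rho)$.

Each variable has at most $N$ copies, and each equation of the normal form has at most $N$ terms. So the original constraints, with input $\theta$, hold up to $O(N^4\rho)$. Every clause has a true literal, which gives $y_Q\le O(N^4\rho)$ for all $Q$. The last constraint then gives $1\le O(N^5\rho)$. As $c(U)$ is polynomial in $N$, this is false for $\eta=N^{-b}$ when $b$ is large enough. □

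## 5. Conclusion

Unless P = NP, the polynomial planar case of [15] cannot be extended to allow even one known requirement from a sink to the source. With that requirement, directed strips of constant width can express any circuit on the extreme scenarios. Under SETH, exact feasibility testing then cannot substantially improve on enumeration. With polynomially bounded integer data, a fully polynomial approximate test exists at constant width, but not at unrestricted width unless P = NP.

Our width $W_0$ is large and our networks contain directed cycles. We leave open the smallest width at which hardness appears, and whether the constant-width results hold for acyclic networks.
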